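\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{obs}[thm]{Observation}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Lower Bounds for Shape Estimation in Finite Precision\\ via Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler's M-estimator learns the shape matrix of a $p$-dimensional elliptical distribution to relative spectral error $\eps$ from $n=O(p/\eps^2)$ samples, whatever the condition number $M$ of the matrix. In the finite precision analysis of Franks and Moitra the condition number returns: they keep $O(\log(Mnp/\eps))$ bits of each coordinate.

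We show that no estimator and no encoding avoids this, as long as the samples are encoded separately and without feedback. For large $p$ and small $\eps$, every such scheme with $1\le b\le p$ bits per coordinate needs
$$\Omega\left(\frac{p}{\eps^2}\left(1+\frac{M}{4^b}+\frac{M^2}{b\,16^b}\right)\right)$$
samples, even for Gaussians. For Gaussians the bound is tight when $b$ exceeds a constant and $M,1/\eps\le 2^p$, and in the same range feedback reduces the cost to $O(p\log M+p/\eps^2)$. For all elliptical distributions, $\frac12\log_2(M/\eps)+O(1)$ bits per coordinate suffice for Tyler's M-estimator. The main tool is a bound on the second-order Fisher information of a random projection of a bounded density.
\end{abstract}

\section{Introduction}

Estimating the covariance matrix of a Gaussian, or more generally the shape matrix $\Sigma$ of an elliptical distribution, is a problem that does not depend on the choice of basis. If the error is measured relative to $\Sigma$, then an ill-conditioned instance should be no harder than the identity. For Tyler's M-estimator \cite{Tyl87}, the finite sample bounds of Soloveychik and Wiesel \cite{SW14} still depended on the spectrum of $\Sigma$. Franks and Moitra \cite{FM20} removed the dependence by proving that $O(p\log^2p/\eps^2)$ samples give relative spectral error $\eps$, and Lau and Ramachandran \cite{LR25} improved this to the optimal $O(p/\eps^2)$.

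Storing the samples breaks the symmetry, because a rounding rule is fixed before $\Sigma$ is known. Franks and Moitra proved that their guarantees survive if each coordinate is rounded to $O(\log(Mnp/\eps))$ bits relative to the length of the sample, where $M$ bounds the condition number of $\Sigma$ \cite[Theorem B.2]{FM20}. Their theorem leaves three questions open.
\begin{enumerate}
\item Is the dependence on $M$ caused by rounding to a grid, or does every encoding have it?
\item How many bits does Tyler's M-estimator really need?
\item If fewer bits are available, how many extra samples make up for them?
\end{enumerate}

The literature on quantized estimation does not settle these questions. There are covariance estimators with one or two bits per coordinate \cite{DMR22,CN23}, but their error is measured on the scale of $\|\Sigma\|_{op}$, and converting it to relative error costs a factor $M^2$ in the sample size. The bounds of \cite{RYA25} also concern absolute error, in a model where the coordinates are split among several parties. Closest to our method is the work of Barnes, Han and \"Ozg\"ur \cite{BHO20}, who bound the Fisher information of a quantized sample and apply this to diagonal covariance matrices. Their bounds, like those of \cite{BGMNW16}, hold even for interactive protocols. As we will see, such bounds cannot be polynomial in $M$.

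Exponential gaps between interactive and non-interactive protocols are known for classification and convex optimization \cite{KLNRS11,DanF19,DF20}, and smaller gaps for structured mean estimation \cite{ACST22}. The exponential gaps are proved through statistical queries, at a loss exponential in the message length. Our messages have at least $p$ bits, so we need a different argument.

We now give the results. In a \emph{$b$-bit scheme}, each sample is encoded separately in $bp$ bits by an arbitrary rule, and the estimate is an arbitrary function of the encodings. Shared randomness is allowed. We call $\widehat\Sigma\succ0$ \emph{$\eps$-accurate} for $\Sigma$ if
\begin{equation}\label{eq:error}
\|I_p-a\,\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}\|_{op}\le\eps\quad\text{for some }a>0 .
\end{equation}
Let $\cG(M)$ be the class of Gaussians $N(0,\Sigma)$ on $\RR^p$ with $M^{-1}I_p\preceq\Sigma\preceq I_p$. A scheme \emph{learns} $\cG(M)$ to accuracy $\eps$ if, on each member of the class, its output is $\eps$-accurate with probability at least $2/3$. Put
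$$\Delta:=M/4^b.$$
Below, $c,C,b_0,p_0$ are positive absolute constants. Our main theorem is a lower bound. Since Gaussians are elliptical, it applies to shape estimation as well.

\begin{thm}[Lower bound for all encodings]\label{thm:lower}
Let $p\ge p_0$, $1\le b\le p$, $M\ge2$ and $0<\eps\le c$. Every $b$-bit scheme that learns $\cG(M)$ to accuracy $\eps$ uses
$$n\ \ge\ c\,\frac p{\eps^2}\left(1+\Delta+\frac{\Delta^2}{b}\right)$$
samples.
\end{thm}

In particular, for $M\le4^p$, the full precision rate $n=O(p/\eps^2)$ requires $b\ge\frac12\log_2M-O(1)$. With a constant number of bits per coordinate, the factor $M^2$ mentioned above is necessary. All three terms in the bound are correct, including the factor $1/b$.

\begin{thm}[Matching scheme for Gaussians]\label{thm:upper}
Let $p\ge p_0$, $b\ge b_0$, $2\le M\le2^p$ and $2^{-p}\le\eps\le c$. Some $b$-bit scheme learns $\cG(M)$ to accuracy $\eps$ from at most $C\frac p{\eps^2}\big(1+\Delta+\frac{\Delta^2}{b}\big)$ samples.
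\end{thm}

For constant $\eps$, the threshold of $\frac12\log_2M$ bits is reached by Tyler's M-estimator itself, on every elliptical distribution.

\begin{thm}[Precision for Tyler's M-estimator]\label{thm:tyler}
Let $0<\eps\le c$, and take $n\ge Cp/\eps^2$ samples from an elliptical distribution with no atom at $0$ whose shape has condition number at most $M$. Normalize the samples and round them randomly to
$$b=\tfrac12\log_2(M/\eps)+O(1)$$
bits per coordinate, as in Section~\ref{subsec:tyler}. With probability $1-O(e^{-cn\eps^2})$, Tyler's M-estimator of the rounded samples exists and is $\eps$-accurate.
\end{thm}

So the finite precision theorem of \cite{FM20} can be freed of $n$ and $p$, and its coefficient of $\log_2M$ can be lowered to $1/2$ but no further. Finally, we show that the cost in Theorem~\ref{thm:lower} comes from fixing the encoders in advance.

\begin{thm}[Feedback]\label{thm:feedback}
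Under the assumptions of Theorem~\ref{thm:upper}, suppose that each encoder may depend on the earlier messages. Then $O(p\log M+p/\eps^2)$ samples suffice to learn $\cG(M)$ to accuracy $\eps$.
\end{thm}

For $M=2^p$, $b=b_0$ and constant $\eps$, learning a Gaussian therefore takes $O(p^2)$ samples with feedback and $\Omega(p4^p)$ without it.

\begin{rem}[Error metric and scope]
The scalar $a$ in \eqref{eq:error} is there because a shape matrix is only defined up to scale. It makes the lower bound stronger. If $\Sigma$ and $\widehat\Sigma$ both have trace $p$, as in \cite{FM20}, then $a=1+O(\eps)$, so the upper bounds hold in the metric of that paper too.

The decoder in Theorem~\ref{thm:upper} uses exhaustive search. We do not know whether that theorem extends to all elliptical distributions. We have not tried to optimize the constants, and some are very large.
\end{rem}

\section{Shape estimation and Fisher information}

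An ill-conditioned Gaussian is concentrated near a hyperplane. The probability of a message is then roughly the measure of a thin slice through the set of points that produce the message. To learn $\Sigma$, one must detect small changes in the tilt and the thickness of the slice. In this section we introduce the quantities that measure the sensitivity to these two changes.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The Euclidean norm is $|\cdot|$, the standard Gaussian measure on $\RR^m$ is $\gamma_m$, and the densities of $N(0,t)$ and $N(0,T)$ are $\varphi_t$ and $\varphi_T$. All sets and maps are measurable.

\subsection{Elliptical distributions and quantizers}

A centered elliptical random vector of shape $\Sigma\succ0$ has the form $x=u\Sigma^{1/2}v$, with $v$ uniform on the unit sphere and $u$ an independent scalar. We assume $u\neq0$ almost surely, and then we may take $u>0$. Tyler's M-estimator of $x_1,\dots,x_n$ is the positive definite solution of
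\begin{equation}\label{eq:tyler}
\widehat\Sigma=\frac pn\sum_{i=1}^n\frac{x_ix_i^\top}{x_i^\top\widehat\Sigma^{-1}x_i},
\end{equation}
and it is said to exist if there is exactly one solution up to scale. Rescaling the individual $x_i$ does not change the solutions. Applying an invertible matrix $A$ to all the $x_i$ sends $\widehat\Sigma$ to $A\widehat\Sigma A^\top$.

\begin{dfn}[Quantizers and schemes]
A \emph{quantizer} is a map $Q:\RR^m\to[K]$, and its \emph{cells} are the sets $\{Q=z\}$. For a positive integer $b$, a \emph{$b$-bit scheme} consists of quantizers $Q_1,\dots,Q_n:\RR^p\to[2^{bp}]$ and a decoder that maps $Q_1(x_1),\dots,Q_n(x_n)$ to an estimate. The quantizers and the decoder may all depend on a random seed, which is independent of the samples.
\end{dfn}

Nothing is assumed about the shape of the cells. This matters: the cells in Theorem~\ref{thm:upper} are random unions of small cubes.

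\subsection{Fisher information of first and second order}

We use the conventions $0/0=0$ and $A/0=\infty$ for $A>0$. For any measure $\pi$ and functions $A$ and $B\ge0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\frac{(\int A\,d\pi)^2}{\int B\,d\pi}\le\int\frac{A^2}{B}\,d\pi .
\end{equation}

The usual Fisher information $\int(f')^2/f$ measures the sensitivity of a density $f$ to a shift. By the heat equation, $\int(f'')^2/f$ measures its sensitivity to added noise. Such higher-order functionals are studied in \cite{Bob24}. We define them by duality, so that they make sense for all measures.

\begin{dfn}[Fisher information of order $r$]
For a finite measure $\mu$ on $\RR$ and $r\in\{1,2\}$, let
$$J_r(\mu)=\sup_{\psi\in C_c^\infty(\RR)}\int\big(2\psi^{(r)}-\psi^2\big)\,d\mu .$$
\end{dfn}

\begin{lem}\label{lem:basic}
The functional $J_r$ is translation invariant, $J_r(a\mu)=aJ_r(\mu)$ for $a>0$, and dilating $\mu$ by $\rho$ multiplies $J_r$ by $\rho^{-2r}$. Moreover,
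$$J_r\Big(\sum_j\mu_j\Big)\le\sum_jJ_r(\mu_j)\qquad\text{and}\qquad J_r(\mu*\varphi_t)\le J_r(\mu).$$
If $\mu$ has a density $f$ with a locally integrable weak derivative $f^{(r)}$, then $J_r(\mu)\le\int(f^{(r)})^2/f$, with equality if $f$ is smooth and positive.
\end{lem}
\begin{proof}
The first three claims follow from the definition by changes of variables. The two inequalities hold because $J_r$ is a supremum of linear functionals and $\mu*\varphi_t$ is an average of translates of $\mu$. For the last claim, integrate by parts and use $2(-1)^r\psi f^{(r)}-\psi^2f\le(f^{(r)})^2/f$. For equality, take $\psi=(-1)^r\chi f^{(r)}/f$ with smooth cutoffs $\chi$ increasing to $1$.
\end{proof}

For a quantizer $Q:\RR^m\to[K]$, a vector $w\in\RR^m$, an offset $s\in\RR$ and a variance $t>0$, define
$$\cI_r^Q(w;s,t)=\sum_{z\in[K]}\frac{\big(\int_{Q=z}\varphi_t^{(r)}(s+\ip wx)\,d\gamma_m(x)\big)^2}{\int_{Q=z}\varphi_t(s+\ip wx)\,d\gamma_m(x)} .$$
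We will use $r=1$ for the tilt of the slice and $r=2$ for its thickness.

\subsection{Technical contributions}

A quantizer designed for a known $w$ can make $\cI_r^Q$ tend to infinity as $t\to0$. Our main technical result says that for a random $w$ it stays bounded.

\begin{thm}[Information in a quantized sample]\label{thm:info}
Let $m\ge129$, $m\le p\le2m$ and $w\sim N(0,I_m/p)$. For every quantizer $Q:\RR^m\to[K]$, every $s\in\RR$, $t>0$ and $r\in\{1,2\}$,
$$\EE\,\cI_r^Q(w;s,t)\lesssim K^{2r/(m-65)} .$$
\end{thm}

A grid with $K$ cells has mesh about $\delta=K^{-1/m}$, and noise of size $\delta$ has Fisher information of order $\delta^{-2r}$. So the theorem says that, in a random direction, no quantizer resolves much more than a grid. It follows from a statement about a single cell. Write $\mu_w$ for the image of a measure $\mu$ under $x\mapsto\ip wx$.

\begin{thm}[Random projections of bounded densities]\label{thm:proj}
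Let $m\ge128$, let $\mu\le\gamma_m$ be a measure of total mass $\alpha$, and let $w\sim N(0,I_m/m)$. For $r\in\{1,2\}$,
$$\EE\,J_r(\mu_w)\lesssim\alpha^{1-2r/(m-64)} .$$
\end{thm}

It is classical that typical projections of a well spread measure are smooth in the Sobolev sense \cite{Kau68,PS00}. Klartag and Regev \cite{KR11} used the smoothing effect of random hyperplane sections to prove a communication lower bound. Smoothness is not enough here, because $J_2$ has the density in its denominator: a smooth density equal to $s^2$ near $s=0$ has $J_2=\infty$. We get around this by projecting twice, first to $\RR^{10}$ and then to a line, and gaining one derivative relative to the density each time. This is similar in spirit to the use of repeated convolution in \cite{BCG14}.

\subsection{Organization of the paper}

Section~\ref{sec:lower} derives Theorem~\ref{thm:lower} from Theorem~\ref{thm:info}. Section~\ref{sec:upper} contains the three upper bounds. We postpone the proofs of Theorems~\ref{thm:info} and~\ref{thm:proj} to Section~\ref{sec:proj}, and two elementary inequalities used there to the appendix.

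\section{Sample complexity lower bounds via Fisher information}\label{sec:lower}

Throughout this section the hypotheses of Theorem~\ref{thm:lower} hold, and
$$K=2^{bp},\qquad \tau=32/M\le16 .$$
We describe Gaussians by their inverse covariance $\Omega=\Sigma^{-1}$, so $\cG(M)$ is given by $I_p\preceq\Omega\preceq MI_p$. We will need the estimate
\begin{equation}\label{eq:exponent}
K^{1/(p-D)}=2^{\,b+bD/(p-D)}\lesssim2^b\qquad\text{for }0\le D\le\frac p{8b}+66 ,
\end{equation}
which holds because $D\le p/2$ and $b\le p$.

\subsection{Reduction to Fisher information}

\begin{obs}\label{obs:close}
Suppose that one matrix is $\eps$-accurate for both $\Omega^{-1}$ and $\Omega'^{-1}$, and that $y^\top\Omega y=y^\top\Omega'y$ for some $y\ne0$. Then $\|\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}\|_{op}\le5\eps$.
\end{obs}

Indeed, by \eqref{eq:error} the ratio $x^\top\Omega'x/x^\top\Omega x$ varies over $x\neq 0$ by a factor of at most $\big(\frac{1+\eps}{1-\eps}\big)^2\le1+5\eps$, and it takes the value $1$.

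Our hard instances are random smooth families $\Omega_\sigma$ indexed by $\sigma\in[-1,1]^d$. The family is revealed to the decoder but not to the encoders. Given a quantizer $Q$, let $P_\sigma$ be the law of $Q(x)$ for $x\sim N(0,\Omega_\sigma^{-1})$, and let
$$\cF_i(\sigma)=\sum_z\frac{(\partial_{\sigma_i}P_\sigma(z))^2}{P_\sigma(z)} .$$
If $P_\sigma(z)=q_\sigma(z)/Z_\sigma$, then $\cF_i$ is the variance of $\partial_{\sigma_i}\log q_\sigma(z)$ under $P_\sigma$. Bounding it by the second moment gives
\begin{equation}\label{eq:unnormalized}
\cF_i(\sigma)\le\frac1{Z_\sigma}\sum_z\frac{(\partial_{\sigma_i}q_\sigma(z))^2}{q_\sigma(z)} .
\end{equation}
The next lemma is a form of Assouad's method \cite{Yu97}.

\begin{lem}\label{lem:assouad}
Let $\cE$ be an event of probability at least $1/2$ for the random family. Assume the following.
\begin{enumerate}
\item[(i)] On $\cE$, we have $I_p\preceq\Omega_\sigma\preceq MI_p$ for all $\sigma$.
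\item[(ii)] On $\cE$, no matrix is $\eps$-accurate for both $\Omega_\sigma^{-1}$ and $\Omega_{\sigma'}^{-1}$ if $\sigma,\sigma'\in\{\pm1\}^d$ differ in more than $d/50$ places.
\item[(iii)] $\EE[1_{\cE}\cF_i(\sigma)]\le\Gamma$ for every fixed $Q:\RR^p\to[K]$, every $i$, and every $\sigma$ with $\sigma_k=\pm1$ for all $k\ne i$.
\end{enumerate}
Then a $b$-bit scheme that learns $\cG(M)$ to accuracy $\eps$ has $n\gtrsim1/\Gamma$.
\end{lem}
\begin{proof}
Draw the family conditioned on $\cE$, and draw $\sigma\in\{\pm1\}^d$ uniformly. By (i), we can fix the seed so that the scheme succeeds with probability at least $2/3$ in this experiment. Let $\widehat\sigma$ be the first sign vector for which the output is $\eps$-accurate, or any fixed vector if there is none. By (ii), the expected number of wrong signs is at most $d/3+d/50\le0.36d$.

Fix $i$, the family and the other signs, and let $P_\pm$ be the laws of one message for $\sigma_i=\pm1$. Applying Cauchy--Schwarz to $\partial_{\sigma_i}\sqrt{P_\sigma(z)}$ gives
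$$\sum_z\Big(\sqrt{P_+(z)}-\sqrt{P_-(z)}\Big)^2\le\frac12\int_{-1}^1\cF_i(\sigma)\,d\sigma_i .$$
By (iii), the right side has expectation at most $2\Gamma$ given $\cE$. The squared Hellinger distance on the left is subadditive over the $n$ independent messages, and it dominates the squared total variation distance. Hence $\Pr[\widehat\sigma_i\ne\sigma_i]\ge\frac12(1-\sqrt{2n\Gamma})$. Summing over $i$ gives $\sqrt{2n\Gamma}\ge0.28$.
\end{proof}

In both families below, $L$ is a large absolute constant chosen to ensure (ii). The upper bound $c$ on $\eps$ is then chosen so that $4L\eps\le1/2$.

\subsection{Tilting one thin direction}

\begin{lem}\label{lem:tilt}
The scheme in Theorem~\ref{thm:lower} has $n\gtrsim p\Delta/\eps^2$ and $n\gtrsim p/\eps^2$.
\end{lem}
\begin{proof}
Let $d=\lfloor p/2\rfloor$ and $h=L\eps\sqrt\tau\le1/2$. Draw independent $g,g'\sim N(0,I_p/p)$. Extend $\sigma\in[-1,1]^d$ by $\sigma_k=1$ for $k>d$, and set
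$$w_k=\sqrt{1-h^2}\,g_k+h\sigma_kg'_k\quad(k\le p),\qquad \Omega_\sigma=I_p+ww^\top/\tau .$$
The last $p-d$ coordinates of $w$ do not depend on $\sigma$. Let $\cE$ be the event that they form a vector of norm at least $1/2$, that $|g|,|g'|\le2$, and that at most $d/100$ indices $k\le d$ have $|g'_k|\le1/(200\sqrt p)$. By the law of large numbers, $\Pr[\cE]\ge1/2$ for $p\ge p_0$. On $\cE$ we have $|w|\le4$, so $\|\Omega_\sigma\|_{op}\le1+M/2\le M$. This is (i).

For (ii), suppose one matrix is accurate for both $\sigma$ and $\sigma'$, and let $w,w'$ and $\Omega,\Omega'$ be the corresponding vectors and matrices. The two quadratic forms agree on vectors orthogonal to $w$ and $w'$, so Observation~\ref{obs:close} applies. Write $w'=\beta w+x$ with $x\perp w$. Then $\Omega^{-1/2}x=x$ and $(\Omega'-\Omega)x=|x|^2w'/\tau$, so
$$|\Omega^{-1/2}w'|\,|x|^2/\tau\le5\eps|x| .$$
Since $|\Omega^{-1/2}w'|\ge1/(2\sqrt M)$, we get $|x|\le60\eps\sqrt\tau$. The last $p-d$ coordinates show that $|1-\beta|\le2|x|$, and hence $|w'-w|\le9|x|\le540\eps\sqrt\tau$. But if $\sigma,\sigma'$ differ in more than $d/50$ places, then
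$$|w'-w|^2\ge4L^2\eps^2\tau\cdot\frac d{100}\cdot\frac1{200^2p},$$
which is a contradiction for large $L$.

For (iii), we may take $q_\sigma(z)=\int_{Q=z}\varphi_\tau(\ip wx)\,d\gamma_p$. Then $Z_\sigma=\varphi_{\tau+|w|^2}(0)\gtrsim1$ on $\cE$, and
$$\partial_{\sigma_i}q_\sigma(z)=hg'_i\int_{Q=z}x_i\,\varphi_\tau'(\ip wx)\,d\gamma_p .$$
Let $Q_y$ be the quantizer on $\RR^{p-1}$ obtained by fixing $x_i=y$, and let $w_{-i}$ be $w$ without its $i$th coordinate. By \eqref{eq:unnormalized} and \eqref{eq:cs},
\begin{equation}\label{eq:tilt}
1_{\cE}\cF_i(\sigma)\lesssim h^2(g'_i)^2\int y^2\,\cI_1^{Q_y}(w_{-i};w_iy,\tau)\,d\gamma_1(y).
\end{equation}
Because $\sigma_k=\pm1$ for $k\ne i$, the vector $w_{-i}$ has law $N(0,I_{p-1}/p)$, and it is independent of $(g_i,g'_i)$. Theorem~\ref{thm:info} and \eqref{eq:exponent} give
$$\EE[1_{\cE}\cF_i(\sigma)]\lesssim\frac{h^2}pK^{2/(p-66)}\lesssim\frac{\eps^24^b}{pM} .$$
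Lemma~\ref{lem:assouad} now gives the first bound.

For the second, use $\cG(2)\subseteq\cG(M)$ and repeat the argument with $M=2$, so that $\tau=16$. The function $(\varphi_{16}')^2/\varphi_{16}$ is bounded, so $\cI_1^{Q_y}\lesssim1$ by \eqref{eq:cs}. Now \eqref{eq:tilt} gives (iii) with $\Gamma\lesssim\eps^2/p$.
\end{proof}

\subsection{Perturbing a thin subspace}

The remaining term comes from changing the variances inside a thin subspace. A larger subspace has more parameters, but it leaves fewer thick directions for the bits to describe. The best choice of dimension is about $p/b$.

\begin{lem}\label{lem:thick}
The scheme in Theorem~\ref{thm:lower} has $n\gtrsim p\Delta^2/(b\eps^2)$.
\end{lem}
\begin{proof}
Let $d=\lceil p/(8b)\rceil$. Let $e_0,\dots,e_d$ be the standard basis of $\RR^{d+1}$, and identify $\sigma$ with $\sum_{i\ge1}\sigma_ie_i$. Draw a $(d+1)\times p$ matrix $G$ with independent $N(0,1/p)$ entries, and set
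$$T_\sigma=\tau\Big(I_{d+1}+\frac{L\eps}{\sqrt d}\big(e_0\sigma^\top+\sigma e_0^\top\big)\Big),\qquad\Omega_\sigma=I_p+G^\top T_\sigma^{-1}G .$$
The eigenvalues of $T_\sigma$ lie in $[\tau/2,3\tau/2]$. Let $\cE$ be the event that all $d+1$ singular values of $G$ lie in $[1/4,2]$. Since $d+1\le p/4$, it has probability at least $1-2e^{-p/32}$ \cite[Corollary 5.35]{Ver12}. On $\cE$ we have $\|\Omega_\sigma\|_{op}\le1+8/\tau\le M$, which is (i).

For (ii), suppose one matrix is accurate for both $\sigma$ and $\sigma'$. The quadratic forms agree on $\ker G$, so Observation~\ref{obs:close} applies. Every unit vector in $\RR^{d+1}$ is $Gx$ for some $x$ with $|x|\le4$. Therefore $\|T_{\sigma'}^{-1}-T_\sigma^{-1}\|_{op}\le5\eps(16+2/\tau)\lesssim\eps/\tau$, and
$$\tau L\eps\,\frac{|\sigma-\sigma'|}{\sqrt d}=\|T_\sigma-T_{\sigma'}\|_{op}\le(3\tau/2)^2\,\|T_{\sigma'}^{-1}-T_\sigma^{-1}\|_{op}\lesssim\eps\tau .$$
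The implied constant does not depend on $L$, so (ii) holds for large $L$.

For (iii), write $T=T_\sigma$ and take $q_\sigma(z)=\int_{Q=z}\varphi_T(Gx)\,d\gamma_p$, so that $Z_\sigma=\varphi_{T+GG^\top}(0)$. With $v_\pm=(e_0\pm e_i)/\sqrt2$ we have $e_0e_i^\top+e_ie_0^\top=v_+v_+^\top-v_-v_-^\top$. The heat equation gives
$$\partial_{\sigma_i}\varphi_T=\frac{\tau L\eps}{2\sqrt d}\big(\partial_{v_+}^2-\partial_{v_-}^2\big)\varphi_T .$$
We claim that for every unit vector $v$ and every fixed $0\prec T\preceq24I_{d+1}$,
\begin{equation}\label{eq:claim}
\EE\Bigg[\frac{1_{\cE}}{\varphi_{T+GG^\top}(0)}\sum_z\frac{\big(\int_{Q=z}(\partial_v^2\varphi_T)(Gx)\,d\gamma_p\big)^2}{\int_{Q=z}\varphi_T(Gx)\,d\gamma_p}\Bigg]\lesssim16^b .
\end{equation}
By \eqref{eq:unnormalized}, the claim gives (iii) with $\Gamma\lesssim\tau^2\eps^216^b/d\lesssim b\eps^2/(p\Delta^2)$, and the lemma follows.

To prove the claim, note that $\cE$ and the law of $G$ are invariant under rotations of $\RR^{d+1}$. So we may assume $v=e_0$. Let $w$ be row $0$ of $G$, let $G'$ consist of the other rows, and let $T'$ be the corresponding $d\times d$ block of $T$. Conditioning a Gaussian on its last $d$ coordinates gives
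$$\varphi_T(y_0,y')=\varphi_{T'}(y')\,\varphi_t(y_0-\ip\beta{y'}),$$
where $t>0$ and $\beta\in\RR^d$ depend only on $T$. The same factorization for $T+GG^\top$ gives $\varphi_{T+GG^\top}(0)=Z'\varphi_{t_*}(0)$, where
$$Z'=\varphi_{T'+G'G'^\top}(0)=\int\varphi_{T'}(G'x)\,d\gamma_p\qquad\text{and}\qquad t_*\le T_{00}+|w|^2 .$$
On $\cE$ we have $t_*\le28$, so the prefactor in \eqref{eq:claim} is $O(1/Z')$.

Condition on $G'$. Its kernel $V$ has dimension $p-d$ almost surely. Write $x=x'+x''$ and $w=w'+w''$ with $x',w'\in V^\perp$ and $x'',w''\in V$, and let $Q_{x'}$ be the quantizer $x''\mapsto Q(x'+x'')$ on $V$. By \eqref{eq:cs}, the expression inside the expectation in \eqref{eq:claim} is at most a constant times
$$\int_{V^\perp}\cI_2^{Q_{x'}}\big(w'';\ \ip{w'}{x'}-\ip\beta{G'x'},\ t\big)\ \frac{\varphi_{T'}(G'x')}{Z'}\,d\gamma_d(x') .$$
This is an integral against a probability measure that does not depend on $w$. Also, $w''$ has law $N(0,I_{p-d}/p)$ on $V$ and is independent of $w'$. By Theorem~\ref{thm:info} and \eqref{eq:exponent}, the expectation is $O(K^{4/(p-d-65)})=O(16^b)$.
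\end{proof}

Theorem~\ref{thm:lower} follows by combining Lemmas~\ref{lem:tilt} and~\ref{lem:thick}.

\section{Matching upper bounds from rounding}\label{sec:upper}

\subsection{Probabilistic preliminaries}

\begin{thm}[{\cite[Theorem 9]{KL17}}]\label{thm:kl}
Let $Y$ be a centered random vector with covariance $N$ such that $\|\ip Y\theta\|_{\psi_2}\lesssim\|\ip Y\theta\|_{L^2}$ for all $\theta$, where $\psi_2$ denotes the subgaussian norm. Let $Y_1,\dots,Y_k$ be independent copies, and let $\varrho=\tr N/\|N\|_{op}$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\Big\|\frac1k\sum_iY_iY_i^\top-N\Big\|_{op}\lesssim\|N\|_{op}\Big(\sqrt{\frac{\varrho+t}k}+\frac{\varrho+t}k\Big).$$
\end{thm}

To \emph{dither $x$ at mesh $\delta$}, draw $U$ uniformly from $[0,1]^p$ as part of the seed, and let $\tilde x$ be the point of the grid $\delta(\ZZ^p+U)$ nearest to $x$. Then $\tilde x-x$ is uniform on $[-\delta/2,\delta/2]^p$ and independent of $x$ \cite{Sch64}. If $x\sim N(0,\Sigma)$, then $\tilde x$ has covariance $\Sigma_\delta:=\Sigma+\frac{\delta^2}{12}I_p$.

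\begin{lem}\label{lem:dither}
There are absolute constants $C_1,C_2\ge1$ with the following properties. Let $S=\frac1k\sum_i\tilde x_i\tilde x_i^\top$, where the $\tilde x_i$ are $k\ge C_1p$ independently dithered samples from $N(0,\Sigma)$.
\begin{enumerate}
\item[(a)] Each sample satisfies $\tilde x_i^\top\Sigma_\delta^{-1}\tilde x_i\le C_1p$ with probability at least $1-2^{-10p}$.
\item[(b)] $\frac12\Sigma_\delta\preceq S\preceq2\Sigma_\delta$ with probability at least $1-2^{-10p}$.
\item[(c)] Let $N=I_p+\frac{\delta^2}{12}\Sigma^{-1}$ and $1\le t\le p$. With probability at least $1-e^{-t}$,
$$\|\Sigma^{-1/2}(S-\Sigma_\delta)\Sigma^{-1/2}\|_{op}^2\lesssim t\,\|N\|_{op}\tr N/k .$$
\item[(d)] If $A\succeq\frac{\delta^2}{12}I_p$, then the ellipsoid $E(A)=\{y:y^\top A^{-1}y\le C_1p\}$ contains at most $C_2^p\det(A/\delta^2)^{1/2}$ points of any translate of $\delta\ZZ^p$.
\end{enumerate}
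\end{lem}
\begin{proof}
Every linear functional of $\tilde x$ is a sum of independent centered Gaussian and uniform variables. So every linear image of $\tilde x$ satisfies the hypothesis of Theorem~\ref{thm:kl}. For (a) and (b), apply the theorem to $\Sigma_\delta^{-1/2}\tilde x$ with $t=10p$, using one sample and $k$ samples respectively. For (c), apply it to $\Sigma^{-1/2}\tilde x$ and use $\varrho+t\le\min\{2k,2\varrho t\}$. For (d), the disjoint cubes of side $\delta$ centered at the grid points of $E(A)$ lie in $\{y:y^\top A^{-1}y\le(\sqrt{C_1}+\sqrt3)^2p\}$. This set has volume at most $C_2^p\det(A)^{1/2}$.
\end{proof}

If $\Sigma\preceq I_p$, then (a) and (d) show that a sample dithered at mesh $O(2^{-b})$ can be described in $bp$ bits, except with tiny probability. With (c), this gives the sample size $O(p(1+\Delta)^2/\eps^2)$, which misses Theorem~\ref{thm:upper} by at most a factor $O(b)$.

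\subsection{Hashing a sequence of grids}

To gain the last factor, we use that a Gaussian with many small eigenvalues occupies few grid points. A hash of a finer grid point can then be inverted by a decoder that knows $\Sigma$ roughly. This is the binning idea of Wyner and Ziv \cite{WZ76}; see \cite{RO21} for a version with unknown covariance. Our decoder gets its rough knowledge from the previous grid.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta_+=\max\{1,\Delta\}$ and $j_*=\lfloor\log_4\Delta_+\rfloor\le p/2$. Let $C_0=2^{13}C_2$ and assume $b_0\ge2\log_2C_0$. For $0\le j\le j_*$ put
$$\delta_j=C_02^{-b-j}\le2^{-b/2},\qquad n_j=\lfloor2^{-j-1}n\rfloor,\qquad\text{where }\ n=\Big\lceil C_3\frac p{\eps^2}\Delta_+\Big(1+\frac{\Delta_+}b\Big)\Big\rceil .$$
Here $C_3$ is a large constant. This $n$ has the required order, and $n_j\ge C_1p$.

\emph{The scheme.} Assign $n_j$ samples to level $j$. A sample at level $j$ is dithered at mesh $\delta_j$, and its message is the image of the grid point under a fresh uniformly random function to $[2^{bp}]$. Let $S_j$ be the second moment matrix of the dithered samples at level $j$. Let $A_0=2I_p$ and $A_j=2S_{j-1}$ for $j\ge1$. Call level $j$ \emph{admissible} if
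$$C_2^p\det(A_j/\delta_j^2)^{1/2}\le2^{(b-10)p} .$$
Level $0$ is admissible by the choice of $C_0$. The decoder reads a level by searching $E(A_j)$, for each sample, for a grid point with the right hash value. It starts at level $0$ and continues as long as the next level exists and is admissible. If the last level read is $j$, it outputs $S_j-\frac{\delta_j^2}{12}I_p$.

\emph{Decoding succeeds.} Suppose that Lemma~\ref{lem:dither}(a) holds for every sample, and that (b) and (c) hold at every level $j$, with $t=j+5$. Then $A_j\succeq\Sigma_{\delta_j}$ for all $j$, and $A_j\preceq4\Sigma_{\delta_{j-1}}\preceq16\Sigma_{\delta_j}$ for $j\ge1$. In particular every dithered sample lies in its ellipsoid. The matrices $A_j$ do not depend on the hash functions. So, by (d), a sample at an admissible level collides with another grid point of $E(A_j)$ with probability at most $2^{-10p}$. The probability that any of these requirements fails is at most
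$$(2n+j_*+1)2^{-10p}+\sum_{j\ge0}e^{-j-5}<\frac13,$$
because $n\lesssim p2^{4p}$ and $p\ge p_0$. Assume that none fails. Then the decoder recovers $S_j$ at every level it reads.

\emph{The output is accurate.} Let $d_j$ be the number of eigenvalues of $\Sigma$ that are at most $\delta_j^2$. All eigenvalues of $16\Sigma_{\delta_j}/\delta_j^2$ are at most $32/\delta_j^2$, and $d_j$ of them are at most $32$. Thus for $j\ge1$,
$$C_2^p\det(A_j/\delta_j^2)^{1/2}\le(8C_2)^p\,\delta_j^{\,d_j-p}\le2^{(b-10)p}\cdot2^{\,jp-bd_j/2} .$$
So if the decoder stops at a level $j<j_*$, then $d_{j+1}<2(j+1)p/b$.

Let $j$ be the last level read and $N=I_p+\frac{\delta_j^2}{12}\Sigma^{-1}$. Then $\|N\|_{op}\lesssim4^{-j}\Delta_+$. If $j<j_*$, all but at most $d_{j+1}$ eigenvalues of $N$ are at most $4/3$. If $j=j_*$, then $\|N\|_{op}\lesssim1$. In both cases $\tr N\lesssim(j+1)\,p\,(1+\Delta_+/b)$. By (c), the output satisfies
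$$\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I_p\|_{op}^2\lesssim(j+5)(j+1)2^{-j}\,\frac{p\Delta_+(1+\Delta_+/b)}n\lesssim\frac{\eps^2}{C_3} .$$
For large $C_3$ the norm is at most $\eps/2$, so $\widehat\Sigma$ is $\eps$-accurate.
\end{proof}

\subsection{Tyler's M-estimator on rounded samples}\label{subsec:tyler}

Call unit vectors $v_1,\dots,v_n\in\RR^p$ \emph{$\eps$-balanced} if $\|\frac pn\sum_iv_iv_i^\top-I_p\|_{op}\le\eps$. Say that they have \emph{$\infty$-expansion $1-\lambda$} if $\|\frac pn\sum_ia_iv_iv_i^\top\|_{op}\le1-\lambda$ for all $a\in[-1,1]^n$ with $\sum_ia_i=0$.

\begin{thm}[{\cite[Lemma 2.7, Theorems 2.12 and 2.13]{LR25}}]\label{thm:lr}
If unit vectors are $\eps$-balanced and have $\infty$-expansion $1-\lambda$, with $\eps/\lambda^2$ at most a small absolute constant, then \eqref{eq:tyler} has a solution with $\|\widehat\Sigma^{-1}-I_p\|_{op}\lesssim\eps/\lambda$. There is an absolute constant $\lambda_0>0$ such that $n\ge Cp$ independent uniform unit vectors have $\infty$-expansion $1-\lambda_0$ with probability $1-e^{-\Omega(n)}$.
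\end{thm}

The rounding rule for Theorem~\ref{thm:tyler} is as follows. Let $\delta=\sqrt{\eps/M}$ and $y=\sqrt p\,x/|x|$. Independently round each coordinate of $y$ to one of the two neighboring multiples of $\delta$, with the probabilities that preserve its mean. The result $y+\xi$ is a point of $\delta\ZZ^p$ of norm at most $2\sqrt p$. There are $O(1/\delta)^p$ such points, so $\frac12\log_2(M/\eps)+O(1)$ bits per coordinate describe it.

\begin{proof}[Proof of Theorem~\ref{thm:tyler}]
Let $\eta=\sqrt\eps$. We have $\Sigma^{-1/2}y=\rho v$, where $v$ is a uniform unit vector and $\rho^2\ge p/\|\Sigma\|_{op}$. Put
$$e=\Sigma^{-1/2}\xi/\rho,\qquad v'=\frac{v+e}{|v+e|} .$$
Given $v$, the coordinates of $\xi$ are independent, centered and bounded by $\delta$. Hence $|e|\le\eta$, and for every unit $\theta$ the variable $\ip\theta e$ is conditionally centered with subgaussian norm $O(\eta/\sqrt p)$. By the invariance properties of \eqref{eq:tyler}, it suffices to show that Tyler's M-estimator of $v'_1,\dots,v'_n$ exists and is $O(\eps)$-accurate for $I_p$. We can then replace $\eps$ by a constant multiple.

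\emph{Balance.} Expand $|v+e|^{-2}=1-2\ip ve+O(\eta^2)$. The terms linear in $e$ have mean zero, so for unit $\theta$,
$$p\,\EE\ip\theta{v'}^2=1+O\Big(p\,\EE\big[\ip\theta e^2+\eta|\ip\theta v\ip\theta e|+\eta^2\ip\theta v^2\big]\Big)=1+O(\eps).$$
The vector $\sqrt p\,v'$ is symmetric and has subgaussian norm $O(1)$. By Theorem~\ref{thm:kl} with $t=n\eps^2$, the $v'_i$ are $O(\eps)$-balanced with probability at least $1-e^{-n\eps^2}$.

\emph{Expansion.} Let $V,W,V'$ be the matrices with columns $v_i,e_i,v'_i$. With probability $1-O(e^{-n})$ we have $\|V\|_{op}\lesssim\sqrt{n/p}$ and $\|W\|_{op}\lesssim\eta\sqrt{n/p}$ \cite[Remark 5.40]{Ver12}. Since $V'=(V+W)D$ for a diagonal matrix $D$ with $\|D-I_n\|_{op}\lesssim\eta$, it follows that $\|V'-V\|_{op}\lesssim\eta\sqrt{n/p}$. Thus
$$\tfrac pn\|V'\diag(a)V'^\top-V\diag(a)V^\top\|_{op}\lesssim\eta\qquad\text{for all }a\in[-1,1]^n .$$
For small $\eps$, Theorem~\ref{thm:lr} shows that the $v'_i$ have $\infty$-expansion $1-\lambda_0/2$ with probability $1-O(e^{-\Omega(n)})$. It then gives an $O(\eps)$-accurate solution of \eqref{eq:tyler}.

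\emph{Uniqueness.} If a solution exists but is not unique up to scale, then the $v'_i$ lie in the union of two complementary proper subspaces \cite[Theorem 2.1]{FM20}. One of them misses only $k\le n/2$ of the vectors. Let $\theta$ be a unit vector orthogonal to that subspace. Let $a_i=1$ on the $k$ missed vectors and $a_i=-k/(n-k)$ on the others. Then
$$\frac pn\sum_ia_i\ip\theta{v'_i}^2=\frac pn\sum_i\ip\theta{v'_i}^2\ge1-O(\eps),$$
which contradicts the expansion.
\end{proof}

\subsection{Rounding with feedback}

The scheme follows the recursive preconditioning of Kamath, Li, Singhal and Ullman \cite{KLSU19}, with dithering in place of privacy noise.

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
We maintain a matrix $A_j\succeq\Sigma$, starting from $A_0=I_p$. In round $j$, take $\lceil C_1p\rceil$ new samples and dither each $A_j^{-1/2}x$ at mesh $1$. The result has covariance at most $2I_p$. By Lemma~\ref{lem:dither}(a) and (d), except with probability $2^{-10p}$ it is one of the at most $(\sqrt2C_2)^p\le2^{bp}$ grid points in $E(2I_p)$, and the encoder sends its index.

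Let $S$ be the second moment matrix of these points, and put $A_{j+1}=2A_j^{1/2}SA_j^{1/2}$. By (b),
$$\Sigma\preceq A_{j+1}\preceq4\Sigma+\tfrac13A_j .$$
By induction $A_j\preceq6\Sigma+3^{-j}I_p$. After $\lceil\log_3M\rceil$ rounds we therefore have a matrix $A$ with $\Sigma\preceq A\preceq7\Sigma$.

Run one more round with $O(p/\eps^2)$ samples, and output $A^{1/2}(S-\frac1{12}I_p)A^{1/2}$. Apply (c) to the vectors $A^{-1/2}x$, with $t=5$. Here $N\preceq2I_p$, so the output is $\eps$-accurate. We used $O(p4^p)$ samples in all, so the total failure probability is below $1/3$.
\end{proof}

\section{Fisher information for random projections}\label{sec:proj}

We prove Theorem~\ref{thm:proj} for three classes of measures in turn: smooth densities on $\RR^{10}$, measures in any dimension that give little mass to small balls, and all measures below $\gamma_m$. We then deduce Theorem~\ref{thm:info}.

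\subsection{Smooth densities in ten dimensions}

We need two facts about nonnegative functions of one variable, proved in Appendix~\ref{app:onedim}. The first comes from an inequality of Lions and Villani \cite{LV95}. The second combines Glaeser's inequality \cite{Gla63} with polynomial approximation in the style of Yomdin \cite{Yom83}.

\begin{lem}\label{lem:onedim}
Let $f:\RR\to[0,\infty)$ be supported in $[-4,4]$.
\begin{enumerate}
\item[(a)] If $f$ is in the Sobolev space $H^2(\RR)$, then $\int(f')^2/f\le9\|f''\|_{L^2}$.
\item[(b)] If $f\in C^4(\RR)$ and $|f''|,|f^{(4)}|\le1$, then $\int_{\{|f'|>tf\}}|f'|\lesssim t^{-3/2}$ for all $t\ge1$.
\end{enumerate}
\end{lem}

For $F\in L^1(\RR^{10})$ and a unit vector $\theta$, let $R_\theta F(s)$ be the integral of $F$ over the hyperplane $\ip\theta y=s$. This is the density of the projection of $F(y)\,dy$ in direction $\theta$. Let $\|F\|_{C^4}$ be the largest supremum norm of a partial derivative of $F$ of order between $0$ and $4$.

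\begin{lem}\label{lem:smooth}
Let $F:\RR^{10}\to[0,\infty)$ be $C^4$ and supported in a translate of $[-1,1]^{10}$. For a uniform unit vector $\theta$ and $r\in\{1,2\}$, we have $\EE\,J_r(R_\theta F)\lesssim\|F\|_{C^4}$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:basic} we may assume that the cube is centered at $0$ and that $\|F\|_{C^4}=1$. All projections below are then supported in $[-4,4]$.

First let $H:\RR^{10}\to[0,1]$ be any function supported in the cube, with integral $\beta>0$. The Fourier transform of $R_\theta H$ at $s$ is $\widehat H(s\theta)$. Polar coordinates and Plancherel's theorem give, for every $\Lambda>0$,
$$\EE\|(R_\theta H)''\|_{L^2}^2\lesssim\int_{\RR^{10}}|\xi|^{-5}|\widehat H(\xi)|^2\,d\xi\lesssim\beta^2\Lambda^5+\beta\Lambda^{-5} .$$
Here we used $|\widehat H|\le\beta$ for $|\xi|\le\Lambda$, and $\|H\|_{L^2}^2\le\beta$ for the rest. Take $\Lambda=\beta^{-1/10}$. Then $R_\theta H\in H^2(\RR)$ for almost every $\theta$, and Lemma~\ref{lem:onedim}(a) yields
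\begin{equation}\label{eq:firstorder}
\EE\int\frac{((R_\theta H)')^2}{R_\theta H}\lesssim\beta^{3/4} .
\end{equation}
The choice $H=F$ proves the case $r=1$.

For $r=2$, let $f=R_\theta F$, so that $f'=\sum_{i=1}^{10}\theta_iR_\theta(\partial_iF)$. We split the positive and negative parts of $\partial_iF$ according to the size of $|\partial_iF|/F$:
$$H_{i,0}^\pm=(\partial_iF)_\pm1_{\{|\partial_iF|\le F\}},\qquad H_{i,j}^\pm=(\partial_iF)_\pm1_{\{2^{j-1}F<|\partial_iF|\le2^jF\}}\quad(j\ge1).$$
Since $\nabla F$ vanishes wherever $F$ does, $\sum_jH_{i,j}^\pm=(\partial_iF)_\pm$. Each piece takes values in $[0,1]$. Applying Lemma~\ref{lem:onedim}(b) on lines parallel to the $i$th axis gives $\int H_{i,j}^\pm\lesssim2^{-3j/2}$.

Put $h_{i,j}^\pm=R_\theta H_{i,j}^\pm$, and note that $0\le h_{i,j}^\pm\le2^jf$. For functions $g$ of $(\theta,s)$ define a norm by $\|g\|_*^2=\EE\int g^2/f$. By \eqref{eq:firstorder},
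$$\|(h_{i,j}^\pm)'\|_*^2\le2^j\,\EE\int\frac{((h_{i,j}^\pm)')^2}{h_{i,j}^\pm}\lesssim2^j\cdot2^{-9j/8}=2^{-j/8} .$$
In the sense of distributions,
$$f''=\sum_{i=1}^{10}\sum_{j\ge0}\theta_i\big((h_{i,j}^+)'-(h_{i,j}^-)'\big).$$
The series converges absolutely in $\|\cdot\|_*$. As $f\lesssim1$, it also converges in $L^2$, so its limit in this norm is $f''$. Therefore $\|f''\|_*\lesssim\sum_j2^{-j/16}\lesssim1$, and Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\subsection{Frostman measures}

Let $B(x,\rho)$ denote the closed Euclidean ball. The first step in the next proof is the energy method of Kaufman \cite{Kau68}. What matters for us is that the constant does not depend on $m$.

\begin{lem}\label{lem:frostman}
Let $\nu$ be a probability measure supported in a ball of radius $1$ in $\RR^m$, with $\nu(B(x,\rho))\le2\rho^{32}$ for all $x$ and $\rho>0$. If $g\sim N(0,I_m)$, then $\EE\,J_r(\nu_g)\lesssim1$ for $r\in\{1,2\}$.
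\end{lem}
\begin{proof}
We may center the ball at $0$. Let $G$ be a $10\times m$ matrix of independent standard Gaussians, and let $\theta\in\RR^{10}$ be an independent uniform unit vector. We may take $g=G^\top\theta$. Let $F$ be the image of $\nu$ under $G$. Then
$$\EE|\widehat F(\xi)|^2=\iint e^{-|\xi|^2|x-x'|^2/2}\,d\nu(x)\,d\nu(x')\lesssim(1+|\xi|)^{-32},$$
where the last step integrates the bound on balls. Since $32>20+10$, we get $\EE\|F\|_{H^{10}}^2\lesssim1$. By the Sobolev embedding, $F$ is almost surely a nonnegative $C^4$ density, and $\nu_g$ has density $R_\theta F$.

Fix a smooth $\chi\ge0$ supported in $[-1,1]^{10}$ whose integer translates sum to $1$. For $k\in\ZZ^{10}$ let $F_k=\chi(\cdot-k)F$. For any $\Lambda\ge1$, splitting the Fourier integral at $|\xi|=\Lambda$ and using Cauchy--Schwarz on the outer part gives
$$\|F_k\|_{C^4}\lesssim\int(1+|\xi|)^4|\widehat{F_k}(\xi)|\,d\xi\lesssim\Lambda^{14}\|F_k\|_{L^1}+\Lambda^{-1}\|F\|_{H^{10}} .$$
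For $|x|\le1$, the vector $Gx$ is Gaussian with covariance at most $I_{10}$. Hence $\EE\|F_k\|_{L^1}\lesssim e^{-|k|^2/4}$. Taking $\Lambda=(1+|k|)^{11}$ shows that $\sum_k\EE\|F_k\|_{C^4}\lesssim1$. By Lemmas~\ref{lem:basic} and~\ref{lem:smooth},
\[\EE\,J_r(\nu_g)\le\sum_k\EE\,J_r(R_\theta F_k)\lesssim\sum_k\EE\|F_k\|_{C^4}\lesssim1 .\qedhere\]
\end{proof}

\subsection{Bounded densities}

We cut a general measure into rescaled Frostman measures by repeatedly removing a nearly densest ball. This selection is a standard device in geometric measure theory, and it resembles the density-restoring partitions of \cite{GPW17}. The density bound keeps the balls from being too small.

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Rescale $\RR^m$ by $1/\sqrt m$. Then $\mu\le\gamma:=N(0,I_m/m)$, and we project along $g\sim N(0,I_m)$. For all $x$ and $\rho>0$,
\begin{equation}\label{eq:balls}
\gamma(B(x,\rho))\le(2\rho)^m\qquad\text{and}\qquad\gamma(\RR^m\setminus B(0,\rho))\le(2/\rho)^m .
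\end{equation}
The first bound holds because the density is at most $(m/2\pi)^{m/2}$ and the unit ball has volume at most $(2\pi e/m)^{m/2}$. The second follows from $\int e^{m|x|^2/4}d\gamma=2^{m/2}$, Markov's inequality, and $\sqrt2e^{-\rho^2/4}\le2/\rho$.

Let $\mu_0=\mu$. Given $\mu_j$ of mass $\alpha_j>0$, put
$$\Theta_j=\sup_{x,\,\rho>0}\frac{\mu_j(B(x,\rho))}{\rho^{32}},$$
which is finite by \eqref{eq:balls}. Choose a ball $B_j$, of radius $\rho_j$, whose mass $\beta_j=\mu_j(B_j)$ is at least $\Theta_j\rho_j^{32}/2$. Let $\nu_j$ be the restriction of $\mu_j$ to $B_j$, and let $\mu_{j+1}=\mu_j-\nu_j$. Stop if nothing is left.

By construction, $\nu_j(B(x,\rho))\le2\beta_j(\rho/\rho_j)^{32}$ for all $x,\rho$. So Lemma~\ref{lem:frostman} applies to $\nu_j/\beta_j$ dilated by $1/\rho_j$, and gives
\begin{equation}\label{eq:piece}
\EE\,J_r((\nu_j)_g)\lesssim\beta_j\rho_j^{-2r} .
\end{equation}

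By \eqref{eq:balls}, the ball $B(0,4\alpha_j^{-1/m})$ carries at least half of $\mu_j$, so $\Theta_j\gtrsim\alpha_j^{1+32/m}$. Therefore
$$(2\rho_j)^m\ge\beta_j\gtrsim\alpha_j^{1+32/m}\rho_j^{32} .$$
Since $\frac{m+32}{m(m-32)}\le\frac1{m-64}$ and $\alpha_j\le1$, this implies $\rho_j\gtrsim\alpha_j^{1/(m-64)}$. Substituting back and using $m\ge128$ gives $\beta_j\gtrsim\alpha_j^2$. Hence $\alpha_j\to0$ and $\mu=\sum_j\nu_j$.

Let $\eta=2r/(m-64)\le1/16$. By subadditivity and \eqref{eq:piece},
\[\EE\,J_r(\mu_g)\lesssim\sum_j(\alpha_j-\alpha_{j+1})\,\alpha_j^{-\eta}\le\int_0^\alpha a^{-\eta}\,da\lesssim\alpha^{1-\eta} .\qedhere\]
\end{proof}

\subsection{The information in a quantized sample}

Theorem~\ref{thm:proj} controls an integral over all offsets $s$, while Theorem~\ref{thm:info} concerns a single offset. We close the gap by splitting the cells into orthants. Inside an orthant, one component of $w$ acts as a random offset.

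\begin{proof}[Proof of Theorem~\ref{thm:info}]
Index the orthants by the unit vectors $e\in\{\pm m^{-1/2}\}^m$. Write a point of orthant $e$ as $x=\ell e+y$, where $y\perp e$ and $\ell=\|x\|_1/\sqrt m$. For a triple $\zeta=(z,e,\ell)$ with $\ell>0$, let $\mu^\zeta$ be the standard Gaussian measure on $e^\perp$, restricted to those $y$ for which $\ell e+y$ lies in orthant $e$ and in cell $z$. Let $\alpha_\zeta$ be its mass. Let $\pi$ be the measure on triples given by counting measure in $(z,e)$ and $\varphi_1(\ell)\,d\ell$ in $\ell$. The total mass of $\pi$ is at most $2^mK$.

For a given $\zeta$, write $w=w_ee+w'$ with $w'\perp e$, and let $f_\zeta=(\mu^\zeta)_{w'}*\varphi_t$. This function is smooth and positive unless $\alpha_\zeta=0$. Since $\varphi_t$ is even, \eqref{eq:cs} gives
$$\cI_r^Q(w;s,t)\le\int\frac{\big(f_\zeta^{(r)}(-s-\ell w_e)\big)^2}{f_\zeta(-s-\ell w_e)}\,d\pi(\zeta).$$
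The point $-s-\ell w_e$ is independent of $w'$, and its density is $O(\sqrt m/\ell)$. By Lemma~\ref{lem:basic}, the expectation of the integrand is therefore at most $O(\sqrt m/\ell)\,\EE\,J_r((\mu^\zeta)_{w'})$.

Apply Theorem~\ref{thm:proj} in dimension $m-1$. The coordinates of $w'$ have variance $1/p$ instead of $1/(m-1)$, which costs a constant factor. With $\eta=2r/(m-65)\le1/16$, H\"older's inequality gives
$$\EE\,\cI_r^Q(w;s,t)\lesssim\int\frac{\sqrt m}\ell\,\alpha_\zeta^{1-\eta}\,d\pi\le(2^mK)^\eta\Big(\int\Big(\frac{\sqrt m}\ell\Big)^{1/(1-\eta)}\alpha_\zeta\,d\pi\Big)^{1-\eta} .$$
We have $2^{m\eta}\lesssim1$. The last integral equals $\EE(m/\|x\|_1)^{1/(1-\eta)}$ for $x\sim\gamma_m$. It is bounded, because the AM--GM inequality and Jensen's inequality give
\[\EE\Big(\frac m{\|x\|_1}\Big)^2\le\EE\prod_{i=1}^m|x_i|^{-2/m}\le\big(\EE|x_1|^{-1/2}\big)^4\lesssim1 .\qedhere\]
\end{proof}

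\appendix

\section{Nonnegative functions of one variable}\label{app:onedim}

\begin{proof}[Proof of Lemma~\ref{lem:onedim}]
(a) For $\kappa>0$, the function $(f')^3/(f+\kappa)$ is absolutely continuous with compact support, so its derivative integrates to zero. This gives
$$\int\frac{(f')^4}{(f+\kappa)^2}=3\int\frac{(f')^2f''}{f+\kappa}\le3\|f''\|_{L^2}\Big(\int\frac{(f')^4}{(f+\kappa)^2}\Big)^{1/2}.$$
So $(f')^2/(f+\kappa)$ has $L^2$ norm at most $3\|f''\|_{L^2}$, and hence $L^1$ norm at most $3\sqrt8\,\|f''\|_{L^2}$. Let $\kappa\to0$.

(b) For all real $s$ and $a$ we have $0\le f(s+a)\le f(s)+af'(s)+a^2/2$, and so $(f')^2\le2f$. On the set $\{|f'|>tf\}$ this forces $f\le h:=2/t^2$.

Cover $[-4,4]$ by $O(h^{-1/4})$ intervals of length $h^{1/4}$. On such an interval $I$, the cubic Taylor polynomial $P$ of $f$ at the left endpoint satisfies $|f-P|\le h$ and $|f'-P'|\le h^{3/4}$. The line splits into at most three intervals on which $P$ is monotone, so
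$$\int_{I\cap\{f\le h\}}|f'|\le h+\int_{\{|P|\le2h\}}|P'|\le h+3\cdot4h .$$
Summing over the intervals gives $O(h^{3/4})=O(t^{-3/2})$.
\end{proof}

\end{document}
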